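# The Price of Causality for Massive Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

A large hidden state protects an attention sink, because RMSNorm divides the sink's influence on other tokens by its norm. In a causal model, however, a token's norm is fixed before the queries that will attend to it exist. We ask which norms keep the cross-token Jacobian of a pre-norm attention head bounded under this constraint. For heads with well-separated logits and context length $T$, we find an explicit law: the $n$-th occurrence of a token that can still attract attention should have norm proportional to $\sqrt{T/(2n-1)}$. The optimal worst-case sum of squared norms is $\frac{\Lambda}{2}T\log T+O(T\log\log T)$, for an explicit constant $\Lambda$ of the head, whereas $O(T)$ suffices if the future is known. For arbitrary logits with a first-token sink, we construct a single causal rule that is nearly optimal on every input. Its loss is linear in the value dimension and logarithmic in the vocabulary size and weight norms, and the logarithmic dependence on the vocabulary is necessary. All bounds include the path through the attention weights.

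## 1. Introduction

Language models direct much of their attention to a few *sink* tokens (Xiao et al., 2023), and these tokens carry *massive activations* (Sun et al., 2024). Wang & Lin (2026) explain the pairing through sensitivity. A sink read by $T$ queries contributes a term of order $\sqrt T/\|h_1\|$ to their Jacobian bound, so a large $\|h_1\|$ limits mixing between the sink and the other tokens.

This argument takes the attention pattern as given, and their theorem omits the causal mask. In a decoder, the norm of token $j$ is computed from tokens $1,\dots,j$, while the attention it receives is mostly decided by tokens $j+1,\dots,T$. This raises the question: *how massive must a token be before it knows whether it is a sink?*

We treat the norms as decisions made from left to right, and minimize their total size subject to bounded mixing on every input. Our contributions are the following.

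- For sharp attention, we determine the optimal causal norms and show that their profile is rigid (Theorem 4.1). Causality costs a factor $\log T$, with an exact leading constant (Corollary 4.2).
- For any head with a first-token sink, we give one causal rule that competes with every other causal rule on every input (Theorem 4.3).
- We show that no rule can compete within a factor smaller than logarithmic in the vocabulary size (Theorem 4.4).

## 2. Related Works

**Attention sinks and massive activations.** Barbero et al. (2025) view sinks as a defense against over-mixing, and Sun et al. (2026) trace how normalization links them to activation spikes. The works closest to ours are Wang & Lin (2026) and Chen et al. (2026). The latter bound the value gradient at a token in terms of the attention it receives, and give a norm sufficient to damp it. McClendon et al. (2026) test this damping and study how weight decay sets the scale. In these analyses a norm responds to attention that is actually paid. We show that causal norms must also cover attention that *could* be paid, and we determine what this costs.

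**Sensitivity of attention.** Kim et al. (2021) show that dot-product attention is not globally Lipschitz. Castin et al. (2024) establish $\sqrt T$ growth on bounded inputs of moderate length, and extend their bounds to masked attention. These results use one radius for all tokens and do not optimize individual norms.

**Online scaling.** Rescaling the columns of a known matrix is the Pietsch factorization problem (see Tropp, 2009). Polylogarithmic overheads for online decisions appear in row sampling (Cohen et al., 2016) and matrix factorization (Nikolov et al., 2026). There a row or column is known when it arrives. Here a column must be scaled before its entries are known. Our proofs borrow the weighted Hardy argument of Muckenhoupt (1972), exponential prices (Awerbuch et al., 1993), barycentric spanners (Awerbuch & Kleinberg, 2004), and the classical tangent-line proof of weak majorization.

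## 3. Preliminaries

**Inputs.** Let $\mathcal V\subset\mathbb R^d$ be a set of $V$ unit vectors, and let $b_0\notin\mathcal V$ be a unit vector representing `[BOS]`. Fix $T\ge8$. An *input* is $x=(x_1,\dots,x_T)$ with $x_1=b_0$ and $x_2,\dots,x_T\in\mathcal V$. The hidden states are $h_j=r_jx_j$, with norms $r_j\ge1$.

**Attention heads.** We absorb the RMSNorm gain into the weights, so that $\mathrm{LN}(h)=h/\|h\|$. A head has a query–key matrix $M$ and a value–output matrix $W\neq0$. It maps $h_s$ to $h_s+o_s$, where

$$o_s=\sum_{j\le s}A_{sj}Wx_j,\qquad A_{sj}=\frac{\exp(x_s^\top Mx_j)}{\sum_{i\le s}\exp(x_s^\top Mx_i)}.$$

For $j<s$, the Jacobian block is $J_{sj}=\partial o_s/\partial h_j=G_{sj}/r_j$, where

$$G_{sj}=A_{sj}\big[W+(Wx_j-o_s)x_s^\top M\big](I-x_jx_j^\top).\tag{1}$$

Thus $\|G_{sj}\|\le KA_{sj}$, with $K=\|W\|(1+2\|M\|)$. We set $J_{sj}=G_{sj}=0$ for $j\ge s$. The spectral norm $\|J\|$ measures mixing between different tokens. It differs from the norm of the layer's full Jacobian by at most $1+2K$.

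**Norm rules.** A *rule* assigns norms $r_1,\dots,r_T$ to each input. It is *causal* if $r_j$ depends only on $x_{\le j}$, and *stable* if $\|J\|\le1$ on every input. Its *energy* on $x$ is $E_r(x)=\sum_jr_j^2$. The choice of rule does not change any $o_s$. We place no restriction on how earlier layers compute the norms.

**Attention sinks.** For $\varepsilon\in(0,1)$, a head has an *$\varepsilon$-sink* if $A_{T1}\ge1-\varepsilon$ on the input $(b_0,a,\dots,a)$ for every $a\in\mathcal V$.

## 4. Theoretical Analysis

### 4.1. Main Results

We begin with sharp attention. A head has *gap* $\Delta>0$ if $|a^\top M(b-b')|\ge\Delta$ for all $a\in\mathcal V$ and all distinct $b,b'\in\mathcal V\cup\{b_0\}$. The *favorite* of $a$ in a set of tokens is the one maximizing $a^\top Mb$.

Position $j$ is *exposed* if $x_j$ is the favorite of some $a\in\mathcal V\setminus\{x_j\}$ in $\{x_1,\dots,x_j,a\}$. Continuing the prefix with copies of $a$ would then turn the occurrences of $x_j$ into sinks. Exposure depends only on $x_{\le j}$. Let $n_j$ count the occurrences of $x_j$ in $x_{\le j}$, and put

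$$\kappa_b=\|W(I-bb^\top)\|,\qquad \delta=2KT^{3/2}e^{-\Delta}.$$

**Theorem 4.1.** *Consider any head with gap $\Delta$.*

*(i) The following causal rule is stable:*

$$r_j=(1+\delta)\max\{1,\kappa_{x_j}\gamma_j\},\qquad \gamma_j=\begin{cases}\sqrt{T/(2n_j-1)},& j\text{ exposed},\\ 2,&\text{otherwise.}\end{cases}$$

*(ii) Take any stable causal rule, any input, any $t<T$ and any token $b$. Let $\mathcal I$ be the set of exposed positions $j\le t$ with $x_j=b$, and let $\bar r_j=\frac{\kappa_b}{1+\delta}\sqrt{\frac{T-t}{2n_j-1}}$. Then*

$$\sum_{j\in\mathcal I}r_j^p\ge\sum_{j\in\mathcal I}\bar r_j^{\,p}\quad\text{for every }p>0,$$

*and, more precisely for $p=2$,*

$$\sum_{j\in\mathcal I}r_j^2\ge\sum_{j\in\mathcal I}\bar r_j^{\,2}+\sum_{j\in\mathcal I}\Big(r_j-\frac{\bar r_j^{\,2}}{r_j}\Big)^2.\tag{2}$$

**Meaning of the theorem.** All proofs are in Appendix A.

- On exposed positions, and apart from the floor at 1, the two profiles differ by the factor $(1+\delta)^2\sqrt{T/(T-t)}$. This tends to 1 when $\delta\to0$ and $t=o(T)$.
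- The lower bound holds on every input, including inputs on which no later token attends to $b$.
- The same profile is optimal for every power $p$. By (2), a rule whose energy on $\mathcal I$ is close to the lower bound must have norms close to this profile.

For the total cost, consider the finite sequences that start with $b_0$ and continue in $\mathcal V$. For each, sum $\kappa_b^2$ over the tokens $b\in\mathcal V$ that have an exposed occurrence. Let $\Lambda$ be the largest such sum.

**Corollary 4.2.** *Fix $b_0,\mathcal V,W$ and a matrix $M_0$ with positive gap. Let $M=\beta M_0$, where $\beta=\beta(T)>0$ is large enough that $\Delta\ge2\log T$. As $T\to\infty$,*

$$\inf_{r\text{ stable, causal}}\ \max_xE_r(x)=\frac\Lambda2\,T\log T+O(T\log\log T).$$

*Without causality, there is a stable rule with $\max_xE_r(x)=O(T)$.*

For soft attention, exposure is a matter of degree. One token can be partly attractive to many queries, and the second term in (1) can dominate. It is then unclear whether any one rule is good on all inputs, since a competitor can be tuned to a particular input and use huge norms elsewhere. The next theorem shows that such a rule exists.

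**Theorem 4.3.** *Every head with an $\varepsilon$-sink admits a stable causal rule $r$ such that, for every stable causal rule $r^*$ and every input $x$,*

$$E_r(x)\le C_\varepsilon\Big(\operatorname{rank}W+\log V+\log(2+\|W\|+\|M\|)\Big)E_{r^*}(x),$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

The rule keeps a price for each way in which future queries could concentrate on the prefix. A token is made large when it adds to a risk whose price is already high.

**Theorem 4.4.** *For each integer $L\ge1$, let $V=2\cdot4^L$ and $T=4\cdot8^L$. There is a head with a $\frac13$-sink, $\operatorname{rank}W=\|W\|=1$ and $\|M\|\le(V+1)\log(2T)$, with the following property. For every stable causal rule $r$, there are an input $x$ and a stable causal rule $r^*$ with*

$$E_r(x)\ge\frac{L}{432}E_{r^*}(x).$$

On these heads the factor in Theorem 4.3 is $O(L)$. The best possible factor is therefore $\Theta(\log V)$.

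### 4.2. Explanation of Existing Phenomena

The statements below concern our model. Their relevance to trained networks remains to be tested.

**First occurrences.** Sun et al. (2024) find massive activations in LLaMA2-7B at the starting token and the *first* delimiter. Theorem 4.1 also singles out first occurrences: an exposed one at position $j$ needs norm at least $\kappa_{x_j}\sqrt{T-j}/(1+\delta)$. But the optimal profile then decays only like $n^{-1/2}$. An isolated spike can be stable only if the later copies have lost exposure, have a different direction, or lie near the end of the context.

**KV biases.** Replacing $b_0$ by a learned key–value pair (Sun et al., 2024) deletes the first block column of $J$. The lower bound for $b\in\mathcal V$ uses only the columns holding $b$. The term $\frac\Lambda2T\log T$ therefore survives.

## 5. Connections to More Phenomena

**Retrieval heads cannot be protected sparsely.** Take orthonormal tokens $b_0,a_1,\dots,a_{T-1}$ and $W=I$. Let $a_{i+1}$ rank $a_i$ first and $b_0$ second, with indices taken cyclically. On the input $(b_0,a_1,\dots,a_{T-1})$, each token attends to its predecessor, and unit norms give $\|J\|\le1+\delta$. Yet every position is exposed. Every stable causal rule must therefore use $r_j\ge\sqrt{T-j}/(1+\delta)$. For small $\delta$, this is energy of order $T^2$ on an input with no sink at all.

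**Quantization.** Large differences between token norms damage low-precision inference (Xue & Zhou, 2026). Since Theorem 4.1(ii) holds for all $p$, penalizing outliers through a higher power of the norm does not favor a flatter profile.

## 6. Conclusion

In a causal model, bounded mixing requires large norms at every token that might become a sink. We found the optimal norms for sharp attention and a near-optimal rule for arbitrary heads with a first-token sink. Our results treat one head with content-based logits and worst-case inputs, and they do not show that training finds these rules. It remains open whether the term $\operatorname{rank}W$ in Theorem 4.3 is needed, and whether the theorem extends to rotary position embeddings.

## A. Proofs

### A.1. Preliminaries

Equation (1) follows from $\partial x_j/\partial h_j=(I-x_jx_j^\top)/r_j$ and, for $j<s$, from $\partial A_{si}/\partial x_j=A_{si}(\mathbf 1_{i=j}-A_{sj})x_s^\top M$.

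Write $m_j=T-j$ and $w_a(b)=\exp(a^\top Mb)$. A *word* is a finite sequence of tokens. For a word $z$, let $w_a(z)$ be the sum of $w_a$ over its entries. An $\varepsilon$-sink means that

$$(T-1)w_a(a)\le\frac{\varepsilon}{1-\varepsilon}w_a(b_0)\qquad\text{for all }a\in\mathcal V.\tag{3}$$

We use Hardy's inequality, $\sum_n(\frac1n\sum_{i\le n}u_i)^2\le4\sum_iu_i^2$. We also use the standard fact that the unit sphere of a $k$-dimensional space has a $\frac12$-net $\mathcal U$ of size at most $5^k$. For such a net, $\|F\|\le2\max_{u\in\mathcal U}\|F^\top u\|$ whenever $F$ has range in that space.

### A.2. Discussion on the Assumptions

Theorem 4.1 needs no sink, and Theorem 4.3 needs no gap. The sink condition adapts the hypothesis of Wang & Lin (2026), but is imposed only on constant inputs. On other inputs the head may attend anywhere.

We allow every sequence over $\mathcal V$. If earlier layers restrict which sequences of directions occur, our rules remain stable, but the lower bounds need the continuations used in their proofs. We have not optimized $C_\varepsilon$, and we make no claim about the cost of computing the rule in Theorem 4.3.

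### A.3. Proof of Theorem 4.1

**Reduction to hard attention.** For $s\ge2$, let $b$ be the favorite of $x_s$ in $x_{\le s}$, and let $A^\infty_{s\cdot}$ be uniform on the occurrences of $b$ in $x_{\le s}$. For $j<s$, put

$$J^\infty_{sj}=A^\infty_{sj}W(I-x_jx_j^\top)/r_j.$$

Row $s$ of $A$ has mass $\mu\le Te^{-\Delta}$ outside these occurrences. Hence $\sum_j|A_{sj}-A^\infty_{sj}|=2\mu$ and $\|Wb-o_s\|\le2\mu\|W\|$. The latter gives $\sum_jA_{sj}\|Wx_j-o_s\|\le4\mu\|W\|$. By (1) and $r_j\ge1$, we obtain $\sum_j\|J_{sj}-J^\infty_{sj}\|\le2K\mu$. Summing squares over the rows gives

$$\|J-J^\infty\|\le\delta.\tag{4}$$

**Part (i).** By (4) and homogeneity, it suffices to prove $\|J^\infty\|\le1$ for the norms $\max\{1,\kappa_{x_j}\gamma_j\}$. Each row of $J^\infty$ involves occurrences of only one token. So $J^\infty$ is a direct sum over tokens, and we may fix a token $b$.

If an occurrence of $b$ is exposed, so are all earlier ones. Let the exposed occurrences be the first $n_0$. Consider a perturbation of size $u_i$ at the $i$-th occurrence, and put $U^2=\sum_{i\le n_0}u_i^2$. Take a row $s$ with favorite $b$ that sees $n$ occurrences.

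If $n\le n_0$, Cauchy–Schwarz and $\sum_{i\le n}(2i-1)=n^2$ bound its output by

$$\frac1n\sum_{i\le n}\sqrt{\frac{2i-1}{T}}\,u_i\le\frac U{\sqrt T}.$$

If $n>n_0$, then $x_s=b$, since otherwise $x_s$ would witness that the $n$-th occurrence is exposed. There is thus at most one such row for each $n$. Let $\bar u_n$ be the mean of $u_{n_0+1},\dots,u_n$. By convexity, the squared output of this row is at most

$$\Big(\frac{n_0}{n}\cdot\frac U{\sqrt T}+\frac{n-n_0}{n}\cdot\frac{\bar u_n}2\Big)^2\le\frac{U^2}T+\frac{\bar u_n^2}4.$$

There are at most $T$ rows. By Hardy's inequality, the total squared output is at most $U^2+\sum_{i>n_0}u_i^2$, as required.

**Part (ii).** We may assume $\kappa_b>0$. The set $\mathcal I$ consists of the first $N$ occurrences $j_1<\dots<j_N$ of $b$, for some $N$. Fix $n\le N$, and let $a$ witness the exposure of $j_n$. Continue $x_{\le j_n}$ with copies of $a$. By causality, $r_{j_1},\dots,r_{j_n}$ are unchanged.

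On this input, each of the last $T-j_n$ rows of $J^\infty$ has the block $W(I-bb^\top)/(nr_{j_i})$ in column $j_i$, for $i\le n$. Stability and (4) give

$$\frac{(T-t)\kappa_b^2}{n^2}\sum_{i\le n}r_{j_i}^{-2}\le(1+\delta)^2.$$

Put $D=(T-t)\kappa_b^2/(1+\delta)^2$, $z_i=D/r_{j_i}^2$ and $q_i=2i-1$. We have shown that every partial sum of $q_i-z_i$ is nonnegative.

Let $\phi(z)=z^{-p/2}$. The sequence $-\phi'(q_i)$ is positive and decreasing, so summation by parts gives $\sum_i\phi'(q_i)(z_i-q_i)\ge0$. Therefore

$$\sum_i\big[\phi(z_i)-\phi(q_i)\big]\ge\sum_i\big[\phi(z_i)-\phi(q_i)-\phi'(q_i)(z_i-q_i)\big]\ge0,$$

where the last step is convexity. Multiplying by $D^{p/2}$ proves the first claim. For $p=2$, the $i$-th term of the middle sum is $(q_i-z_i)^2/(z_iq_i^2)$. Multiplied by $D$, this equals $(r_{j_i}-\bar r_{j_i}^{\,2}/r_{j_i})^2$, which proves (2). $\square$

### A.4. Proof of Corollary 4.2

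Here $K=O(\Delta)$, so $\delta=O(T^{-1/2}\log T)$. The upper bound follows from Theorem 4.1(i) and $\sum_{n\le T}1/(2n-1)=\frac12\log T+O(1)$. The first position, the unexposed positions and the floor at 1 contribute $O(T)$.

For the lower bound, take a sequence attaining $\Lambda$, and list its distinct tokens $b_0,b_1,\dots,b_k$ in order of first appearance. Let $N=\lfloor T/\log T\rfloor$. Consider an input that starts with $b_0$, then $N$ copies of $b_1$, then $N$ copies of $b_2$, and so on. Exposure depends only on the current token and the set of tokens seen. Hence all $N$ copies of each token counted in $\Lambda$ are exposed. Theorem 4.1(ii) with $t=1+kN$ gives energy at least

$$\frac{T-1-kN}{(1+\delta)^2}\cdot\frac\Lambda2\log N=\frac\Lambda2T\log T-O(T\log\log T).$$

Without causality, take $r_j^2=\max\{1,\|W\|^2\sum_{s>j}A^\infty_{sj}\}$. The energy is at most $(1+\|W\|^2)T$. By Jensen's inequality,

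$$\|J^\infty f\|^2\le\sum_s\sum_{j<s}A^\infty_{sj}\|W\|^2\|f_j\|^2/r_j^2\le\|f\|^2.$$

By (4), multiplying these norms by $1+\delta$ gives a stable rule. $\square$

### A.5. Proof of Theorem 4.3

We replace stability by linear constraints on the numbers $r_j^{-2}$, whose $j$-th coefficients are known at time $j$. We show that these constraints are sufficient and necessary up to constants, and then satisfy them online.

**The constraints.** Let $\mathcal U$ be a $\frac12$-net of the unit sphere of $\operatorname{range}W$. A constraint is a tuple $e=(a,u,k,l)$ with $a\in\mathcal V$, $u\in\mathcal U$ and integers $k,l$, where $2\le l\le\log_2T$ and $[2^k,2^{k+1})$ meets $[\exp(-\|M\|),T\exp(\|M\|)]$. Their number satisfies

$$N\le V\,5^{\operatorname{rank}W}(\log_2T+3\|M\|+2)^2.\tag{5}$$

If $2^l\le m_j<2^{l+1}$, define

$$c_{je}=2^l\max_{y,s}\|G_{sj}(y)^\top u\|^2.$$

The maximum is over inputs $y$ extending $x_{\le j}$ and positions $s>j$ with $y_s=a$ and $w_a(y_{\le s})\in[2^k,2^{k+1})$. Set $c_{je}=0$ if there is no such pair or if $m_j$ is outside this range. Then $c_{je}$ depends only on $x_{\le j}$.

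If $c_{je}>0$, then $w_a(x_{\le j})<2^{k+1}$ and $\sqrt{c_{je}}\le K\sqrt T\,2^{-k}w_a(x_j)$. Hence

$$\sum_j\sqrt{c_{je}}\le2K\sqrt T.\tag{6}$$

**Step 1: sufficiency.** Suppose that $\sum_jc_{je}/r_j^2\le\ell$ for all $e$. Let $J'$ be $J$ with its last four block columns set to zero. Fix a row $s\ge2$, which determines $a=x_s$ and $k$. For $t<s$ and $u\in\mathcal U$, grouping the columns by $l$ gives

$$\sum_{j\le t}\|J_{sj}'^{\top}u\|^2\le\ell\sum_{l:\,2^{l+1}>m_t}2^{-l}\le\frac{4\ell}{m_t}.$$

By the net bound, $\sum_{j\le t}J'_{sj}J_{sj}'^{\top}\preceq(16\ell/m_t)I$. Lemma A.1 below yields

$$\|J'\|^2\le64\ell.\tag{7}$$

**Step 2: necessity.** We claim that every stable causal rule $r^*$ satisfies, for every $x$ and $e$,

$$\sum_j\frac{c_{je}}{(r_j^*)^2}\le C_0:=\frac{2^{20}}{(1-\varepsilon)^4}.\tag{8}$$

The difficulty is that different $j$ may attain their maxima on different continuations. We show that two continuations control all of them.

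Fix $e=(a,u,k,l)$, and write $w=w_a$ and $n=2^{l-1}\ge2$. Let $t$ be the last index with $c_{te}>0$; if there is none, the claim is trivial. Then $w(x_{\le t})<2^{k+1}$ and $m_t\ge2n$. For a word $z$, define

$$\xi(z)=\sum_iw(z_i)\,(1,\ u^\top Wz_i)\in\mathbb R^2.$$

This is additive under concatenation. For $j\le t$, define a linear map $\Phi_j:\mathbb R^2\to\mathbb R^d$ by

$$\Phi_j\xi=w(x_j)(I-x_jx_j^\top)\big[\xi_1W^\top u+(\xi_1u^\top Wx_j-\xi_2)M^\top a\big].$$

By (1), whenever $y_j=x_j$, $y_s=a$ and $s>j$,

$$G_{sj}(y)^\top u=\frac{\Phi_j\xi(y_{\le s})}{w(y_{\le s})^2}.\tag{9}$$

Call $f=x_{\le t}z$ a *test word* if $z$ is a possibly empty word over $\mathcal V$ of length at most $n$ with $w(z)<2^{k+1}$. Append $n$ copies of $a$ to $f$, which is possible since $m_t\ge2n$, and complete the input arbitrarily. By (3), the normalizer at the $i$-th appended copy satisfies

$$Z_i=w(f)+iw(a)\le2^{k+2}/(1-\varepsilon).$$

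The numbers $\lambda_i=\frac{2(2n+1)-6i}{n(n-1)}$, for $1\le i\le n$, satisfy

$$\sum_i\lambda_i=1,\qquad\sum_ii\lambda_i=0,\qquad\sum_i\lambda_i^2=\frac{2(2n+1)}{n(n-1)}\le\frac{10}n.$$

On this input, apply $J^\top$ to the vector that equals $\lambda_iZ_i^2u$ at the $i$-th appended copy and vanishes elsewhere. By (9) and causality, its component at $j\le t$ is

$$\sum_i\lambda_i\Phi_j\big(\xi(f)+i\xi(a)\big)/r_j^*=\Phi_j\xi(f)/r_j^*.$$

Stability therefore implies, for every test word $f$,

$$\sum_{j\le t}\frac{\|\Phi_j\xi(f)\|^2}{(r_j^*)^2}\le\frac{10}n\cdot\frac{2^{4k+8}}{(1-\varepsilon)^4}.\tag{10}$$

Choose test words $f_1,f_2$ maximizing $|\det(\xi(f_1),\xi(f_2))|$. If all determinants vanish, let $f_1=f_2$ maximize $\|\xi(f)\|$. In either case every test vector $\xi(f)$ is a combination of $\xi(f_1)$ and $\xi(f_2)$ with coefficients in $[-1,1]$; in the first case this is Cramer's rule.

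Now take $j$ with $c_{je}>0$ and a maximizing pair $(y,s)$. We have

$$\xi(y_{\le s})=\xi(x_{\le t})-\xi(x_{j+1}\cdots x_t)+\xi(y_{j+1}\cdots y_s).$$

The last two words have lengths less than $2n$ and $4n$, and weights less than $2^{k+1}$. Cut them into two and four possibly empty pieces $z$ of length at most $n$, and substitute $\xi(z)=\xi(x_{\le t}z)-\xi(x_{\le t})$. The net coefficient of $\xi(x_{\le t})$ is $1+2-4=-1$. So $\xi(y_{\le s})$ is a signed sum of seven test vectors, and (9) gives

$$c_{je}\le98\cdot2^{l-4k}\big(\|\Phi_j\xi(f_1)\|^2+\|\Phi_j\xi(f_2)\|^2\big).$$

Divide by $(r_j^*)^2$, sum over $j$ and use (10). This proves (8), because $196\cdot20\cdot256<2^{20}$.

**Step 3: the rule.** Apply Lemma A.2 below to the coefficients $c_{je}$, with $\pi_0=T/N$ and $R=K\sqrt T$. This is allowed by (6). It produces causal numbers $\rho_j$ with $\sum_jc_{je}/\rho_j\le2\Gamma$, where $\Gamma=\log(1+K\sqrt N)$. Set

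$$r_j^2=\max\{1,256\,\Gamma\rho_j\}\qquad(j\le T-4).$$

For $j>T-4$, set $r_j=\max\{1,4g_j\}$, where $g_j$ is the largest norm of block column $j$ of $G(y)$ over all inputs $y$ extending $x_{\le j}$.

By (7) with $\ell=1/128$, we have $\|J'\|^2\le1/2$. Column $T$ of $J$ is zero, and the other three omitted columns have norm at most $1/4$ each. Hence $\|J\|^2\le\frac12+\frac3{16}<1$, and the rule is stable.

Let $E^*=E_{r^*}(x)\ge T$ and $S=\sum_j\rho_j$. Lemma A.2 and (8) give $S^2\le C_0E^*(S+T)$, so $S\le2C_0E^*$. Stability and causality also force $r_j^*\ge g_j$ for $j>T-4$. Therefore

$$E_r(x)\le(17+512\,C_0\Gamma)E^*.$$

Finally, (3) implies $T-1\le\frac{\varepsilon}{1-\varepsilon}\exp(2\|M\|)$. Substituting this into (5) bounds $\Gamma$ as the theorem requires. $\square$

### A.6. Proof of Theorem 4.4

Let $n=4^L$. Take orthonormal vectors $v,b_0,b_1,\dots,b_n,a_1,\dots,a_n$, with $\mathcal V=\{a_i,b_i:1\le i\le n\}$ and $W=vv^\top$. Define $M$ by

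$$w_a(b_0)=1\quad(a\in\mathcal V),\qquad w_{a_i}(b_i)=2^{-L},$$

and $w_a(b)=1/(2T)$ for all other $a,b\in\mathcal V$. Its remaining entries are zero. The bound on $\|M\|$ and condition (3) with $\varepsilon=\frac13$ follow directly. Since $W$ annihilates every token, (1) shows that $\|J\|$ is the norm of the scalar matrix $(A_{sj}/r_j)_{j<s}$.

For $1\le k\le L$, let $x^{(k)}$ consist of $b_0$, then $2^k$ rounds of $b_1,\dots,b_n$, and then copies of $a_1$.

**A rule tuned to $x^{(k)}$.** While the input agrees with $x^{(k)}$, use $r_1^2=4T$, $r_j^2=4T2^k/n$ during the rounds, and $r_j=1$ afterwards. From the first disagreement onward, use $r_j^2=4T$.

Every normalizer is at least 1. In any row $s$, each of the following four groups therefore contributes at most $1/(4T)$ to $\sum_jA_{sj}^2/r_j^2$:

- position 1;
- the at most $2^k$ positions of weight $2^{-L}$ before the first disagreement;
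- the other positions before the first disagreement;
- all remaining positions.

The Frobenius norm is thus at most 1, so this causal rule is stable. Its energy on $x^{(k)}$ is at most $5T+4T4^k\le6T4^k$.

**An arbitrary stable causal rule.** The rounds of $x^{(L)}$ end at $t=1+8^L\le T/2$. Continue this prefix with copies of $a_i$. Every later normalizer is at most 3, so stability gives

$$\frac T2\cdot\frac1{9n}\sum_{j\le t:\,x_j=b_i}r_j^{-2}\le1.$$

Summing over $i$ gives $\sum_{2\le j\le t}r_j^{-2}\le18n^2/T$.

Let $\alpha=\max_kE_r(x^{(k)})/(6T4^k)$. By causality, the $n2^{k-1}$ positions in rounds $2^{k-1}+1,\dots,2^k$ have the same norms on $x^{(k)}$ and $x^{(L)}$. By Cauchy–Schwarz, the sum of $r_j^{-2}$ over them is at least

$$\frac{(n2^{k-1})^2}{6\alpha T4^k}=\frac{n^2}{24\alpha T}.$$

These $L$ sets of positions are disjoint. Hence $L/(24\alpha)\le18$, that is, $\alpha\ge L/432$. $\square$

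### A.7. Proof of Lemma A.1

**Lemma A.1.** *Let $J$ be strictly block lower triangular, with $T$ block rows. If $\sum_{j\le t}J_{sj}J_{sj}^\top\preceq(B/m_t)I$ for all $t<s$, then $\|J\|^2\le4B$.*

*Proof.* Fix $s\ge2$ and write $S_t=\sum_{j\le t}J_{sj}J_{sj}^\top$. Summation by parts gives

$$\sum_{j<s}\sqrt{m_j}\,J_{sj}J_{sj}^\top=\sqrt{m_{s-1}}\,S_{s-1}+\sum_{t<s-1}\big(\sqrt{m_t}-\sqrt{m_t-1}\big)S_t\preceq\frac{2B}{\sqrt{m_{s-1}}}I.$$

The last step uses the telescoping bound $(\sqrt m-\sqrt{m-1})/m\le(m-1)^{-1/2}-m^{-1/2}$. It follows that

$$\|(Jf)_s\|^2\le\frac{2B}{\sqrt{m_{s-1}}}\sum_{j<s}\frac{\|f_j\|^2}{\sqrt{m_j}}.$$

Now sum over $s$ and use $\sum_{s>j}m_{s-1}^{-1/2}\le2\sqrt{m_j}$. $\square$

### A.8. Proof of Lemma A.2

**Lemma A.2.** *Let finitely many vectors $c_j\in\mathbb R_{\ge0}^N$ arrive one at a time, with $\sum_j\sqrt{c_{je}}\le2R$ for each $e$. Let $\pi_0>0$. One can choose $\rho_j\ge0$ from $c_1,\dots,c_j$ so that, with the convention $0/0=0$ and with $S=\sum_j\rho_j$:*

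*(a) $\sum_jc_{je}/\rho_j\le2\log(1+R/\sqrt{\pi_0})$ for every $e$;*

*(b) $S^2\le C(S+N\pi_0)\sum_j\rho_j^*$ whenever $\rho_j^*>0$ and $\sum_jc_{je}/\rho_j^*\le C$ for every $e$.*

*Proof.* Maintain prices $\pi_e$, each initially $\pi_0$. If $c_j=0$, take $\rho_j=0$. Otherwise let $\rho_j>0$ solve

$$\rho_j=\sum_e(\pi'_e-\pi_e),\qquad\pi'_e=\pi_e\exp(c_{je}/\rho_j),$$

and replace $\pi_e$ by $\pi'_e$. There is a unique solution, because the sum decreases from $\infty$ to $0$ as $\rho_j$ grows. The final prices $\hat\pi_e$ satisfy

$$\sum_e\hat\pi_e=S+N\pi_0,\qquad\sum_jc_{je}/\rho_j=\log(\hat\pi_e/\pi_0).$$

For (a), we use $\rho_j\ge\pi'_e-\pi_e$ and then Cauchy–Schwarz:

$$c_{je}\ge(\pi'_e-\pi_e)\log\frac{\pi'_e}{\pi_e}\ge\Big(\int_{\pi_e}^{\pi'_e}\frac{d\tau}{\sqrt\tau}\Big)^2=4\big(\sqrt{\pi'_e}-\sqrt{\pi_e}\big)^2.$$

Taking square roots and summing over $j$ gives $\sqrt{\hat\pi_e}\le\sqrt{\pi_0}+R$, which is (a).

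For (b), the inequality $\pi'_e-\pi_e\le\pi'_e\log(\pi'_e/\pi_e)$ gives $\rho_j^2\le\sum_ec_{je}\hat\pi_e$. By Cauchy–Schwarz,

$$S^2\le\Big(\sum_j\rho_j^*\Big)\sum_j\frac{\rho_j^2}{\rho_j^*}\le\Big(\sum_j\rho_j^*\Big)\,C\sum_e\hat\pi_e.\qquad\square$$
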